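# A FULLY QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR KNAPSACK SHARING WITH MANY AGENTS AND GENERALIZED GINI WELFARE

Claude

*Autonomous unpublished manuscript*

*Abstract* In the extended knapsack sharing problem (XKSP), $K$ agents pack their own items into one knapsack so as to maximize a social welfare function of their profits. The known FPTAS takes time exponential in $K$. We let $K$ be part of the input and consider generalized Gini welfare, a weighted sum of the sorted profits in which worse-off agents never receive smaller weights. For $N$ items and agents we give a deterministic $(1-\epsilon)$-approximation that respects the capacity and runs in time $2^{(\log(N/\epsilon))^{O(1)}}$ times a polynomial in the input length. When the profits and the rank weights are polynomially bounded integers, we find an exact optimum in quasi-polynomial time. Hence the problem is not strongly $\mathcal{NP}$-hard unless all of $\mathcal{NP}$ is solvable in quasi-polynomial time. In contrast, non-monotone rank weights make it strongly $\mathcal{NP}$-hard, and a symmetric concave welfare function given by an oracle can require exponentially many deterministic queries.

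**Keywords:** Combinatorial optimization, knapsack sharing problem, generalized Gini welfare, dynamic programming, quasi-polynomial time

## 1. Introduction

Suppose that $K$ agents share a knapsack of capacity $C$. Agent $k$ has $n_k$ items, the $j$-th of which has weight $w_{kj}$ and profit $p_{kj}$. Kataoka and Yamada [8] extended the max-min knapsack sharing problem [14] to an arbitrary welfare function $\phi$:

$$
\begin{aligned}
\text{XKSP:}\quad &\text{Maximize} && \phi(z_1,\dots,z_K),\qquad z_k:=\textstyle\sum_j p_{kj}x_{kj},\\
&\text{subject to} && \textstyle\sum_{k,j} w_{kj}x_{kj}\le C,\qquad x_{kj}\in\{0,1\}.
\end{aligned}
$$

For fixed $K$, and under mild conditions on $\phi$, they gave a pseudo-polynomial algorithm and an FPTAS. The running time of the latter contains the term $n_1^3\cdots n_K^3/\epsilon^K$, and they asked whether the dependence on $K$ can be made polynomial.

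For the sum or the minimum of the profits, the agents can be processed one at a time. The difficulty arises when the importance of an agent depends on how all the others fare. The standard model of this situation is *generalized Gini welfare* [13],

$$
\phi(z)=\sum_{j=1}^K a_j z_{(j)},\qquad a_1\ge\dots\ge a_K\ge0, \tag{1.1}
$$

where $z_{(1)}\le\dots\le z_{(K)}$ are the sorted profits. It includes the minimum, the sum, the total profit of the poorest $j$ agents, and the mean profit multiplied by one minus the Gini coefficient.

This objective has been studied for assignment and related problems [6, 9, 10], and the assignment version is $\mathcal{NP}$-hard [9]. The general technique for ordered objectives is to guess a rounded sorted profile of the optimum [5], which costs time exponential in $1/\epsilon$. An FPTAS is known for a knapsack with an ordered norm as its budget [1], but there each coordinate is a single item. Closest in structure to our problem are the PTASs of Nonner [11] and of Alimi et al. [2] for selecting intervals on a line. In our terms, the coverage problem of [2] has two choices per agent and unit weights. Its rewards need not be convex, and its running time is again exponential in $1/\epsilon$.

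Write $\operatorname{qp}(m):=2^{(\log m)^{O(1)}}$ and $N:=K+\sum_k n_k$, and let $P$ be the total profit of all items. For the welfare function (1.1), with $K$ and the integers $a_j$ in the input, we prove the following. A factor polynomial in the input length is omitted.

- XKSP can be solved exactly in time $\operatorname{qp}(K+P+a_1)$, however large the item weights are (Theorem 6.1).
- For arbitrary profits and rank weights, a feasible $(1-\epsilon)$-approximate solution can be found in time $\operatorname{qp}(N/\epsilon)$ (Theorem 6.2).

Thus both algorithmic results of [8] have quasi-polynomial counterparts for any number of agents. We know of no earlier algorithm for this problem that is subexponential in both $K$ and $1/\epsilon$. Our bounds are not polynomial, and the constant in the exponent is large, so the results are of theoretical interest.

Section 2 shows why the welfare function has to be restricted. Section 3 places all choices on a line and gives a dynamic program (DP) whose accuracy depends on certain predictions. Section 4 shows that an inaccurate DP solution can disagree with an optimum only in limited ways. Section 5 uses this to improve the predictions until the DP is exact, and Section 6 returns to XKSP. We borrow the idea of portals from Arora [3], the pigeonhole argument for signed sums from Beck [4], uncrossing from supermodular optimization [12], and profit scaling from [7, 8].

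## 2. Assumptions and Hardness

Except in the two theorems of this section, we assume the following.

A₁. The data $w_{kj},p_{kj},C,a_j$ are non-negative integers.

A₂. $\phi$ has the form (1.1).

Put $g(\nu):=a_{K-\nu+1}+\dots+a_K$, with $g(0)=0$. For any rank weights,

$$
\sum_j a_jz_{(j)}=\int_0^\infty g\bigl(|\{k:z_k>\tau\}|\bigr)\,d\tau. \tag{2.1}
$$

The rank weights are non-increasing exactly when $g$ is convex.

**Theorem 2.1.** *If the rank weights $a_j\in\{0,1\}$ need not be monotone, XKSP is strongly $\mathcal{NP}$-hard.*

*Proof:* The following problem is $\mathcal{NP}$-hard [2, Theorem 2]. Given points $1,\dots,T$, a family of $m$ intervals and demands $1\le d_t\le m$, select at most $C$ intervals so as to maximize the number of points $t$ covered at least $d_t$ times.

For an interval covering the points $l,\dots,r$, create an agent whose two items have (weight, profit) equal to $(0,l)$ and $(1,r+1-l)$. For each point $t$, create $m$ agents with the single item $(0,t)$. We may assume that all items of weight zero are packed. The number of agents with $z_k>t$ is then $b_t$ plus the coverage of $t$, for constants satisfying $b_t\ge b_{t+1}+m$. Let $g$ increase by one at each value $b_t+d_t$ and nowhere else. By (2.1), the welfare is a constant plus the number of satisfied points. □

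The next result uses a standard hidden-set argument.

**Theorem 2.2.** *Let $K$ be even, and let $\phi$ be a symmetric, concave, non-decreasing, positively homogeneous function given by a value oracle. A deterministic algorithm that always attains more than $K2^{-K}$ times the optimum needs at least $\binom K{K/2}-1$ queries.*

*Proof:* Put $b=2^K$ and $C=K/2$, and give agent $k$ the items $(0,b^k)$ and $(1,b^{k+1}-b^k)$. For $|S|=K/2$, let $z^S$ be the profit vector obtained from all first items and the second items of the agents in $S$. This vector is non-decreasing, so $\phi^S(z):=\sum_j z_{(j)}/z^S_j$ has the form (1.1).

For a hidden set $S^*$, let $\phi:=\min_{S\ne S^*}\phi^S$. Then $\phi(z^{S^*})\ge b$, while $\phi(z^S)\le K$ for $S\ne S^*$. Answer each query with the minimum over all $S$. Each answer excludes at most one candidate for $S^*$. Every feasible profit vector is dominated by some $z^S$, so the algorithm fails if two candidates remain. □

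## 3. DP-based Algorithm on a Line

### 3.1. The line problem

Consider *slots* $1,\dots,n$, where $n\ge2$ is a power of two. Each slot has a weight and belongs to exactly one agent. Agent $k$ must choose one of its slots as its *position* $x_k$. The *gap* $t$ lies between slots $t$ and $t+1$, and $\nu_t(x):=|\{k:x_k>t\}|$.

$$
\text{LINE:}\qquad \text{Maximize }\sum_{t=1}^{n-1}g_t(\nu_t(x))\quad\text{subject to }\sum_k w(x_k)\le C.
$$

**Theorem 3.1.** *Let $n\le M$, and let each $g_t:\{0,\dots,K\}\to\{0,\dots,M\}$ be convex and non-decreasing. Then a feasible instance of LINE can be solved in $\operatorname{qp}(M)$ operations. Weights are only added and compared.*

The proof occupies Sections 3–5. Put $H:=\lceil\log_2M\rceil$ and $q_t(y):=\min_\nu(g_t(\nu)-y\nu)$. By convexity, $g_t(\nu)$ is the maximum of $q_t(y)+y\nu$ over $y\in\{0,\dots,M\}$. We may therefore maximize

$$
f(x,y):=\sum_t\bigl(q_t(y_t)+y_t\nu_t(x)\bigr)
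$$

over feasible $x$ and *prices* $y\in\{0,\dots,M\}^{n-1}$.

### 3.2. Charts

Build a complete binary tree whose leaves are the slots, and identify each internal node with the gap between its children. A gap is *inside* an interval of slots if both neighboring slots belong to the interval. For a node $c$, let $I(c)$ be its interval and $S(c)$ the set of gaps inside it. For an interval $s$, put $\|v\|_s:=\sum_{t\text{ inside }s}|v_t|$.

A *tag* is a pair $(\tilde y,\Pi)$ consisting of a predicted price vector and a set of gaps, called *portals*. Its *segments* at an internal node $c$ are the intervals into which $\Pi\cup\{c\}$ cuts $I(c)$.

Each node $c$ *owns* a set $K(c)$ of agents, and the root owns all of them. A *chart* at an internal node $c$ gives each agent of $K(c)$ a tag, and sends it to a child that contains one of its slots. A child owns the agents sent to it. Each agent thus has a route from the root to a leaf, and a leaf owns at most one agent. A chart may use at most $\kappa$ distinct tags, each with at most $\kappa$ portals. The parameter $\kappa=H^{O(1)}$ is fixed in Section 5.

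A *configuration* consists of $x$, $y$ and a chart at every internal node. If $x_k$ is not the end of its route, then $k$ *strays* at the last node $c$ of the route with $x_k\in I(c)$. Its *bin* consists of $c$, its tag $(\tilde y^k,\Pi^k)$ at $c$, and the segment $s_k$ of that tag containing $x_k$.

For a stray agent, let $\hat x_k$ be the first slot of $s_k$. For other agents, let $\hat x_k:=x_k$. Define

$$
\tilde f:=\sum_t\bigl(q_t(y_t)+y_t\nu_t(\hat x)\bigr)+\sum_{k\text{ stray}}\ \sum_{\hat x_k\le t<x_k}\tilde y^k_t. \tag{3.1}
$$

Then

$$
f-\tilde f=\sum_{k\text{ stray}}\ \sum_{\hat x_k\le t<x_k}(y_t-\tilde y_t^k). \tag{3.2}
$$

Let $e(k,t):=|y_t-\tilde y^k_t|$ if $k$ strays and $t$ is inside $s_k$, and $e(k,t):=0$ otherwise. The *cost* of $k$ is $\sum_te(k,t)$. The *error* of the configuration is the total cost, and it bounds $|f-\tilde f|$.

### 3.3. Records

The *part* of a configuration at a node $U$ consists of the positions of $K(U)$ and the prices and charts on $S(U)$. Its weight is the total weight of these positions. Bins at proper ancestors of $U$ are its *upper bins*. The *record* of $U$ lists the following integers.

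- **(R1)** For each upper bin, the numbers of its agents in $K(U)$ and outside $K(U)$. Also, the number of agents outside $K(U)$ that lie to the right of $I(U)$ and are in no upper bin.
- **(R2)** The sum $\sum_{t\in S(U)}y_t$, and the sum $\sum_{t\in S(U),\,t<u}y_t$ for the first slot $u$ of the segment of each upper bin.
- **(R3)** The first sum of (3.1) restricted to $S(U)$, plus the second restricted to $K(U)$.
- **(R4)** The sum $\sum_k\sum_{t\in S(U)}e(k,t)$.
- **(R5)** The sum $\sum_{t\in S(U)}\psi(t,y_t)$ for each $\psi$ in an optional list of at most $\kappa$ *tests* with values in $\{0,\dots,M\}$.

A record has $O(H^2\kappa^2)$ bits. If an agent is outside $K(U)$ and in no upper bin, then its position, and its segment if it has one, lie entirely on one side of $I(U)$. Hence the record is determined by the part, the charts above $U$ and the outside counts in (R1).

**Lemma 3.1.** (i) *Replace the part at $U$ by one with the same record. Then the bin counts at nodes outside $S(U)$ are unchanged, as are the records of the ancestors of $U$ and of all nodes disjoint from $U$.*

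(ii) *Suppose that each node carries a string of at most $\ell$ bits, and that its chart is a tabulated function of the strings on its path from the root. Given $U$, the strings above it and a record, we can find a lightest part with that record, over all choices of the remaining strings, in $2^{(H\kappa\ell)^{O(1)}}$ operations.*

*Proof:* By the observation above, the part at $U$ affects quantities outside $U$ only through its counts in the upper bins. This gives (i).

For (ii), store a lightest part for every node, every sequence of strings above it, and every record. At a leaf, try all slots of the agent it owns, if any. At an internal node $U$, try every string, every price $y_U$ and every pair of records for the children.

The entries (R1) must be compatible, as follows. In each upper bin of $U$, the inside count of $U$ is the sum of those of its children. The outside count of a child is that of $U$ (zero for a bin at $U$) plus the inside count of its sibling. The last entry of (R1) is unchanged for the right child. For the left child it increases by the number of agents of the right child that are in none of that child's upper bins.

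These numbers and $y_U$ determine $\nu_U(\hat x)$ and $\sum_ke(k,U)$. The entries (R2)–(R5) are then obtained by adding the contribution of the gap $U$ to those of the children. Any two parts with compatible records can be combined, so keeping the lightest ones suffices. □

## 4. Exchange Arguments

Fix an optimal pair $(x^*,y^*)$ of value $f^*$, together with arbitrary charts, and let $E$ be the error of this configuration. Fix also a family of pairwise disjoint nodes, called *cells*. Suppose that each cell has a *substitute*: a part with the same entries (R1)–(R4) as the optimal part, and with no larger weight.

For a set $\mathcal V$ of cells, let $X_{\mathcal V}$ be the configuration obtained by inserting their substitutes. Let $(x,y)$ be the result of inserting all substitutes, and put

$$
\Delta_t:=y_t-y^*_t,\qquad \delta_k(t):=\mathbf 1[x_k>t]-\mathbf 1[x^*_k>t],\qquad \beta_U:=\sum_{t\in S(U)}|\Delta_t|,
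$$

$$
B(k,U):=\sum_{t\in S(U)}\delta_k(t)\Delta_t,\qquad \bar B(k,U):=\sum_{t\in S(U)}|\delta_k(t)\Delta_t|.
$$

With $e$ taken in the optimal configuration, put

$$
\eta(U):=\sum_{k\in K(U)}\sum_te(k,t)+\sum_k\sum_{t\in S(U)}e(k,t).
$$

We extend $B$, $\bar B$ and $\eta$ to sets by summation. The sum of $\eta$ over all cells is at most $2E$.

An agent $k\in K(U)$ is a *resident* of $U$ if $x_k$ or $x_k^*$ lies in $I(U)$. For the other agents of $K(U)$, $\delta_k$ is constant on $S(U)$, so $B(k,U)=0$ by (R2). For an interval $J\supseteq I(U)$, let $\alpha(U,J)$ be the number of residents with one of their two positions outside $J$. Finally, put

$$
F(U):=\sum_{k\text{ resident of }U}\bigl(\bar B(k,U)-B(k,U)\bigr)\ge0.
$$

This quantity measures how much positions and prices in $U$ move in opposite directions.

### 4.1. Ladders

**Lemma 4.1.** (i) $|f(X_{\mathcal V})-f^*|\le2\eta(\mathcal V)$.

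(ii) *For every cell $W$, $\sum_{k\notin K(W)}|B(k,W)|\le4\eta(W)$.*

*Proof:* (i) The two configurations have the same $\tilde f$, so we compare the terms of (3.2). A term can change only if its gap or its agent belongs to a cell of $\mathcal V$. In either configuration, the terms with such a gap are bounded in total by the entries (R4). Each remaining term comes from an agent in an upper bin of its cell and a gap with unchanged price. Its bound $e(k,t)$ depends only on the bin and on $t$, so by (R1) these bounds have the same sum in both configurations. Each configuration therefore contributes at most $\eta(\mathcal V)$.

(ii) Put $Y(u):=\sum_{t\in S(W),\,t<u}\Delta_t$, so that $B(k,W)=Y(x_k)-Y(x_k^*)$. By (R2), $Y$ vanishes outside $I(W)$ and at the first slot of the segment of each upper bin. If $k\notin K(W)$ has position $u\in I(W)$ in either configuration, then it lies in an upper bin of $W$. Writing $s$ and $\tilde y$ for the segment and the prediction of that bin, we get

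$$
|Y(u)|\le\|y-\tilde y\|_{s\cap I(W)}+\|y^*-\tilde y\|_{s\cap I(W)}.
$$

The bin counts and (R4) agree in the two configurations. Summing over $k$ thus gives at most $2\eta(W)$ for each. □

The next lemma is the central step. Moving positions and prices in the same direction increases the quadratic term of $f$. Given logarithmically many places at which to do so, we can also make the linear term cancel.

**Lemma 4.2.** *There is an $r=O(H)$ with the following property. Let $\mathcal U_1,\dots,\mathcal U_r,\mathcal W_1,\dots,\mathcal W_r$ be disjoint sets of cells with union $\mathcal C$. Let $J_1,\dots,J_r$ be disjoint intervals such that $J_j$ contains the cells of $\mathcal W_j$. Let $A_j$ be a set of agents owned by cells of $\mathcal U_j$, and suppose that $\bar B(A_j,\mathcal W_{j'})=0$ whenever $j<j'$. Put*

$$
\zeta_U:=\begin{cases}\beta_U\cdot|\{\text{residents of }U\text{ in }A_j\}|,&U\in\mathcal U_j,\\ \beta_U\cdot\alpha(U,J_j),&U\in\mathcal W_j.\end{cases}
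$$

*Then some index $i$ satisfies*

$$
\bar B(A_i,\mathcal W_i)+\sum_{W\in\mathcal W_i}F(W)\le\sum_{U\in\mathcal C}\bigl(\zeta_U+16\eta(U)\bigr).
$$

*Proof:* Call the agents and gaps of the cells in $\mathcal C$ *variables*. For a vector $\sigma$ of signs on the variables, let $X(\sigma)$ use the substitute value where $\sigma=+1$ and the optimal value everywhere else. Expanding $f$ gives

$$
f(X(\sigma))=\text{const}+\lambda\cdot\sigma+\tfrac14Q(\sigma),\qquad Q(\sigma):=\sum_{k,t}\sigma_k\sigma_t\delta_k(t)\Delta_t,
$$

where $4\lambda$ is integral and $\|\lambda\|_1\le M^{O(1)}$. The weights of $X(\sigma)$ and $X(-\sigma)$ add up to those of $X_{\mathcal C}$ and $x^*$, hence to at most $2C$. One of the two is therefore feasible, and its value is at most $f^*=f(X(-\mathbf 1))$. Thus

$$
Q(\sigma)\le Q(\mathbf 1)+4|\lambda\cdot\sigma|+4|\lambda\cdot\mathbf 1|. \tag{4.1}
$$

For $\mathcal V\subseteq\mathcal C$, let $\lambda(\mathcal V)$ be the sum of $\lambda$ over the variables of $\mathcal V$. We have

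$$
2\lambda(\mathcal C)=f(X_{\mathcal C})-f^*,\qquad 2\lambda(\mathcal V)-2\lambda(\mathcal C\setminus\mathcal V)=f(X_{\mathcal V})-f(X_{\mathcal C\setminus\mathcal V}).
$$

Lemma 4.1(i) now yields

$$
|\lambda(\mathcal V)|\le\eta(\mathcal C). \tag{4.2}
$$

Choose signs $\tau$ with $\tau_k\delta_k(t)\ge0$ and $\tau_t\Delta_t\ge0$ for all $k,t$. The *core* of $\mathcal W_j$ consists of its gaps and of those residents of its cells whose two positions lie in $J_j$. Define the pairs

$$
\mathbf u_j:=\Bigl(\sum_{v\in A_j}\tau_v\lambda_v,\ \sum_{\text{other }v\text{ of }\mathcal U_j}\lambda_v\Bigr),\qquad
\mathbf v_j:=\Bigl(\sum_{v\text{ in the core of }\mathcal W_j}\tau_v\lambda_v,\ \sum_{\text{other }v\text{ of }\mathcal W_j}\lambda_v\Bigr).
$$

Their subset sums take only $M^{O(1)}$ values. Choose an even $r=O(H)$ such that $2^{r/2}$ exceeds this number. Any $r/2$ of the $\mathbf u_j$ then satisfy a nontrivial linear relation with coefficients in $\{0,\pm1\}$. So fewer than $r/2$ indices fail to be the largest index in the support of such a relation. Similarly, fewer than $r/2$ fail to be the smallest index in a relation among the $\mathbf v_j$. Hence there are an index $i$ and $\xi,\xi'\in\{0,\pm1\}^r$ with

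$$
\sum_j\xi_j\mathbf u_j=\sum_j\xi'_j\mathbf v_j=0,\qquad \xi_i=\xi'_i=1,\qquad \xi_j=0\ (j>i),\qquad \xi'_j=0\ (j<i).
$$

Divide the variables into four signed groups, using only nonzero coefficients in the first three:

1. each $A_j$ with signs $\xi_j\tau$, and the core of each $\mathcal W_j$ with signs $\xi'_j\tau$;
2. the other agents of each $\mathcal W_j$, with sign $\xi'_j$;
3. the other variables of each $\mathcal U_j$, with sign $\xi_j$;
4. the variables of all cells whose coefficient is zero, with sign $+1$.

Multiply each group by an independent uniform sign, and call the result $\sigma$. The first three groups contribute zero to $\lambda\cdot\sigma$. By (4.1), (4.2) and Lemma 4.1(ii),

$$
\mathbb E\,Q(\sigma)\le Q(\mathbf 1)+8\eta(\mathcal C)\le\sum_{U\in\mathcal C}B(K(U),U)+12\eta(\mathcal C). \tag{4.3}
$$

Terms between different groups have mean zero, so it remains to consider the terms within each group.

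In group 1, a nonzero term between $A_j$ and $\mathcal W_{j'}$ requires both $j\le i\le j'$ and $j'\le j$. These terms therefore sum to $\bar B(A_i,\mathcal W_i)$. Cores with different indices do not interact, and all terms within one core are non-negative. Those within a single cell $W$ sum to at least $B(K(W),W)+F(W)-\zeta_W$.

Group 2 contains no gaps and contributes nothing. The terms within a cell $U$ sum to at least $B(K(U),U)-\zeta_U$ in group 3, and to $B(K(U),U)$ in group 4. By Lemma 4.1(ii), the terms between different cells of these two groups sum to at least $-4\eta(\mathcal C)$. Comparing the total with (4.3) proves the lemma. □

We next show that the losses $\zeta_U$ are often small.

**Lemma 4.3.** *There is an $R=O(H^3)$ such that any $2R^2$ cells include $r$ cells $W_j$ that lie in disjoint intervals $J_j$ and satisfy $\beta_{W_j}\alpha(W_j,J_j)\le\eta(W_j)$. The $J_j$ lie in the convex hull of the given cells.*

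*Proof:* Put $T:=2(H+1)(2H+1)$, $d:=300r$ and $R:=2dT$. Divide the cells, from left to right, into $2R$ runs of $R$ cells, and use the convex hulls of the runs as intervals. If the assertion fails, at least $R$ runs contain only cells with $\beta_U\alpha(U,J)>\eta(U)$.

Classify each such cell by the powers of two $\alpha,\beta$ with $\alpha\le\alpha(U,J)<2\alpha$ and $\beta\le\beta_U<2\beta$, and by a side on which at least half of the counted residents leave $J$. There are at most $T$ classes. Hence there are $r$ runs that each contain $2d$ cells of one common class. By symmetry, assume that its side is the right.

Number these runs from right to left. In run $j$, let $\mathcal U_j$ be the first $d$ of the $2d$ cells and $\mathcal W_j$ the last $d$. Let $A_j$ be the residents of cells of $\mathcal U_j$ that leave $J_j$ on the right. They cross every gap of $\mathcal W_j$ and no gap of a run further left. Lemma 4.2 gives

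$$
\tfrac12d^2\alpha\beta\le2rd\cdot17\cdot4\alpha\beta,
$$

that is, $d\le272r$. This is a contradiction. □

### 4.2. Two consequences

**Proposition 4.1.** *After at most $2R^2$ cells are removed, the sum of $F$ over the remaining cells is at most $68R^2E$.*

*Proof:* Sort the cells by decreasing $F$ and cut the list into groups of $2R^2$. Apply Lemma 4.3 to a full group, and then Lemma 4.2 with $\mathcal U_j=\emptyset$ and $\mathcal W_j=\{W_j\}$. Some cell of the group has $F$ at most $17$ times the total $\eta$ of the group. The same bound holds for every cell of the next group. Remove the first group and sum over the others. □

The next proposition will be used to treat the removed nodes.

**Proposition 4.2.** *Suppose that the cells, $m\ge2$ in number, partition $I(c)$. Let $Z$ be the set of $k\in K(c)$ such that $x_k^*\in I(c)$ and the gap $c$ separates $x_k$ from $x_k^*$. There are a set $\mathcal E$ of cells and a set $\Gamma\ni c$ of gaps between cells, each of size at most $R_1=O(HR^2)$, such that*

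$$
\sum_{k\in Z\text{ not owned by a cell of }\mathcal E}D_k\le68m^2E.
$$

*Here $D_k$ is the sum of $\beta_W$ over the cells strictly between the cell containing $x_k^*$ and the nearest gap of $\Gamma$ in the direction of $c$.*

*Proof:* First put into $\mathcal E$ every cell $U$ for which $\beta_U$, multiplied by the number of its residents in $Z$, exceeds $\eta(U)$. These residents have a position outside the child of $c$ containing $U$. By Lemma 4.3, each child contains fewer than $2R^2$ such cells.

We treat the right child; the left is symmetric. Scan its cells from left to right, appending them to a current stretch. After appending a cell $V$, look for a cell $W$ in the stretch and a cell $U\notin\mathcal E\cup\{W\}$ such that $|A|\beta_W>34E$, where

$$
A:=\{k\in Z\cap K(U):x_k^*\text{ lies in the stretch, to the right of }W\}.
$$

If there is such a pair, note the triple $(U,W,A)$ and add $U$ to $\mathcal E$. Add the gaps of $S(c)$ bounding $V$ to $\Gamma$, and begin a new stretch after $V$.

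Suppose that $6R^2$ triples are noted. Their cells $U$ are distinct, and so are their cells $W$. Each triple thus shares a cell with at most two others, and we can select $2R^2$ triples with no shared cells. Lemma 4.3, applied to their cells $W$, selects $r$ triples $(U_j,W_j,A_j)$, which we number in the order of the scan.

No agent of $A_j$ crosses a gap of a later $W_{j'}$. Moreover $\zeta\le\eta$ on all $2r$ cells, by Lemma 4.3 and the initial choice of $\mathcal E$. Lemma 4.2 gives $|A_i|\beta_{W_i}\le17\cdot2E$ for some $i$, a contradiction. Hence fewer than $6R^2$ triples are noted.

The set $\Gamma$ now cuts $I(c)$ into $O(R^2)$ pieces. For any cell $W$ and any $U\notin\mathcal E\cup\{W\}$, consider the agents of $Z\cap K(U)$ whose $D_k$ contains the term $\beta_W$. By construction, their number multiplied by $\beta_W$ is at most $34E$.

It remains to handle the term of $D_k$ that comes from the cell owning $k$. Add to $\mathcal E$ every cell whose $\beta$ exceeds the sum of $\beta$ over the cells of its piece that are nearer to $c$. This sum more than doubles at each such cell, so there are $O(H)$ of them per piece. For an agent not owned by a cell of $\mathcal E$, the term of its own cell is at most half of $D_k$. Summing over pairs $(U,W)$ gives the bound. □

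## 5. Exact Algorithm for the Line Problem

We now improve the charts of the optimal configuration in rounds. The description refers to $(x^*,y^*)$. Subsection 5.3 shows that it uses only a small amount of information about this pair, which can be enumerated.

### 5.1. Voting at a node

Fix $L=O(H)$ with $(3/4)^LM^3<1$, and put $\gamma:=1/(16LR_1)$. Let $E$ be the current error and $c$ an internal node. Starting from $y^0:=0$ and $\Pi_0:=\{c\}$, an *election* at $c$ holds ballots $i=1,\dots,2L-1$. Ballot $i$ produces positions $x^i$ on $K(c)$, prices $y^i$ on $S(c)$, and portals $\Pi_i\supseteq\Pi_{i-1}$.

In the analysis of this subsection, we consider only agents $k\in K(c)$ with $x_k^*\in I(c)$. Such an agent *errs* in ballot $i$ if the gap $c$ separates $x^i_k$ from $x_k^*$. Let $\rho_i(k):=\|y^i-y^*\|_s$, where $s$ is the segment of $\Pi_i$ containing $x_k^*$. During ballot $i$, write $\rho^-(k):=\rho_j(k)$, where $j$ is the last earlier ballot in which $k$ erred, or $0$ if there is none.

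**Cells.** An election is either coarse or fine. In a *coarse* election, each ballot has the single cell $c$. In a *fine* election, ballot $i$ starts at $c$ and splits an internal node $U$ into its children whenever one of the following holds:

- $S(U)$ contains a portal of $\Pi_{i-1}$;
- for some $v<L$, the node $U$ owns more than a fraction $\gamma$ of the total $\rho^-$ of the agents that have erred exactly $v$ times so far.

The resulting cells partition $I(c)$, and there are at most $1+H|\Pi_{i-1}|+HL/\gamma$ of them.

**Positions and prices.** Compute a substitute for every cell by Lemma 3.1(ii). As tests, use $y_t$ for each $t\in\Pi_{i-1}$ and, for each segment $s$ of $\Pi_{i-1}$, the sum of the prices inside $s$ and the distances $\|y-y^j\|_s$ for all $j<i$. Give the gaps between cells their prices $y^*_t$. This defines $(x^i,y^i)$.

The difference $\Delta=y^i-y^*$ vanishes on $\Pi_{i-1}$ and sums to zero inside each of its segments. Let $\mu(k):=\|\Delta\|_s$ for the segment $s$ of $\Pi_{i-1}$ containing $x^*_k$. The distance tests and the triangle inequality give

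$$
\rho_i(k)\le\mu(k)\le2\rho^-(k), \tag{5.1}
$$

whatever new portals are added.

**Portals.** In a coarse ballot put $\Gamma:=\{c\}$ and $\mathcal E:=\emptyset$. In a fine ballot take them from Proposition 4.2. Form $\Pi_i$ by adding the following gaps of $S(c)$ to $\Pi_{i-1}$.

- Add $\Gamma$.
- From each gap of $\Gamma$, move away from $c$ until the next gap of $\Gamma$ or the end of $I(c)$, summing $|\Delta_t|$. Add every gap at which the sum first reaches or exceeds one of $1,\frac54,(\frac54)^2,\dots$.
- For each agent $k$ owned by a leaf in $\mathcal E$, add the gaps adjacent to $x_k^*$. This makes $\rho_i(k)=0$.

Each ballot adds $O(HR_1)$ portals. Consequently, the numbers of portals, tests and cells in any ballot are bounded by some $m=H^{O(1)}$ that does not depend on $\kappa$.

For a coarse election, let $\chi_c$ be the sum of $F(c)$ over its ballots. For a fine election, let $\chi_c:=136Lm^2E$. Let $G_v$ be the sum, over the agents that err at least $v$ times, of $\rho_i(k)$ at the ballot $i$ of their $v$-th error. Put $G_0:=\sum_k\rho_0(k)\le M^3$.

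**Lemma 5.1.** $G_L\le4\chi_c$.

*Proof:* Let $k$ err in ballot $i$. Let $d_k$ be the sum of $|\Delta_t|$ between $x_k^*$ and the nearest gap of $\Gamma$ in the direction of $c$. The geometrically spaced portals ensure that $\rho_i(k)\le d_k/4$.

In a coarse ballot, consider the gaps between $c$ and the segment of $\Pi_{i-1}$ containing $x^*_k$. On these gaps $\delta_k$ is constantly $+1$ or constantly $-1$, and $\Delta$ sums to zero. Hence the sum of $|\Delta_t|$ over them equals the sum of $|\delta_k(t)\Delta_t|-\delta_k(t)\Delta_t$. So $d_k$ is at most $\mu(k)$ plus the contribution of $k$ to $F(c)$.

In a fine ballot, each cell lies in one segment of $\Pi_{i-1}$, and $\Delta$ vanishes between cells. So $d_k\le\mu(k)+D_k$.

By (5.1), in both cases $\rho_i(k)$ is at most $\rho^-(k)/2$ plus an additive term. Over all ballots, and all erring agents not owned by cells of $\mathcal E$, these additive terms sum to at most $\chi_c$. In the fine case this is Proposition 4.2.

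Agents owned by leaves in $\mathcal E$ contribute zero. For those owned by other cells of $\mathcal E$, we use (5.1) and the splitting rule. They contribute at most $2L\cdot R_1\cdot2\gamma G_v=G_v/4$ to $G_{v+1}$. Thus $G_{v+1}\le\frac34G_v+\chi_c$ for $v<L$, which gives $G_L<4\chi_c+1$. Both $G_L$ and $\chi_c$ are integers. □

### 5.2. One round

Hold a coarse election at every internal node. For a fixed depth and a fixed ballot number, the nodes of that depth are disjoint and each has a substitute, so Proposition 4.1 applies. Call a node *heavy* if it is removed in one of these applications. There are at most $4HLR^2$ heavy nodes. At each of them, replace the coarse election by a fine one. Then

$$
\sum_c\chi_c\le\Lambda E,\qquad \Lambda:=136HLR^2+544HL^2R^2m^2. \tag{5.2}
$$

Put $\Omega:=8H\Lambda$. At each node, turn $(y^i,\Pi_i)$ into a tag as follows. Extend $y^i$ by zero outside $S(c)$. Then cut each segment $s$ by at most $\Omega$ further portals, so that every new segment $s'\subseteq s$ satisfies $\|y^i-y^*\|_{s'}\le\|y^i-y^*\|_s/\Omega$. A greedy scan of $s$ achieves this.

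The new charts are built from the root down. Consider an agent $k$ that is sent to $c$ by the new charts above it.

- If $c$ owned $k$ under the old charts, each $x^i_k$ is a vote for one side of the gap $c$. Send $k$ to the majority side, with the tag of the ballot in which that side received its $L$-th vote. If that child contains no slot of $k$, use the other child instead; then $k$ cannot stray at $c$.
- Otherwise, send $k$ to the first child containing one of its slots. Give it the tag that it had at the last ancestor of $c$ on its old route.

Let $\Phi$ be the sum, over the stray agents of the optimal configuration, of the cost multiplied by the height of the node at which the agent strays. Then $E\le\Phi\le HE$.

**Proposition 5.1.** *One round multiplies $\Phi$ by at most $1-1/(2H)$.*

*Proof:* Let $k$ stray at $c$ under the new charts. In the first case above, the majority side is wrong, so $k$ has the tag of its $L$-th error. By Lemma 5.1 and (5.2), the costs of all such agents, over all nodes, sum to at most $4\Lambda E/\Omega=E/(2H)$. They contribute at most $E/2$ to the new $\Phi$.

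In the second case, $x_k^*\in I(c)$, so $k$ previously strayed at the ancestor whose tag it inherits. Its new segment is contained in the old one. Its cost has therefore not increased, and the height has decreased by at least one. These agents contribute at most $\Phi-E$.

The new value is at most $\Phi-E/2\le(1-1/(2H))\Phi$. □

Start with *default* charts, which use the tag $(0,\emptyset)$ and the first admissible child. Initially $\Phi\le HM^3$. Since $\Phi$ is an integer, the error is zero after $T_0=O(H^2)$ rounds.

Every other tag at a node was created at that node or at an ancestor. A chart thus has at most $1+2LHT_0$ tags, each with at most $(m+1)(\Omega+1)$ portals. Neither bound depends on $\kappa$, and we fix $\kappa=H^{O(1)}$ above both.

### 5.3. The algorithm and its complexity

We encode the information taken from the optimum in one *local string* per node and one *global string*. Each round appends the following.

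- To the local string of $c$: the records and the portal sets of its coarse election, including the final refinements.
- To the global string: the list of heavy nodes and, for each of their fine ballots, the cells, their records, the prices between them and the portal sets. We also include copies of the local strings, from earlier rounds, of all ancestors of these cells.

A local string grows by $H^{O(1)}$ bits per round, independently of the lengths of all other strings. There are $H^{O(1)}$ heavy nodes, ballots and cells, so the global string also has length $H^{O(1)}$.

Given the global string, the chart at $c$ after any round is a function of the local strings on the path from the root to $c$. This follows by induction on the rounds. Lemma 3.1(ii) minimizes over the strings within a cell, so a substitute depends only on the strings above that cell, the tests and the record. The tests are determined by earlier ballots. For a coarse ballot the strings needed lie on the path to $c$, and for a fine ballot they are in the global string. The new chart is determined by the ballots at $c$, the old charts on the path and the new charts above $c$.

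The same rules can be run on arbitrary strings, with fixed tie-breaking. If a string is malformed, a requested part does not exist, or a chart exceeds the bound $\kappa$, we use the default chart.

> **Algorithm** Solve_LINE
>
> **for** each global string **do**
>
> *Step 1.* For rounds $1,\dots,T_0$, tabulate the new chart for every node and every sequence of local strings on its path. Compute substitutes by Lemma 3.1(ii) from the table of the previous round.
>
> *Step 2.* Using the last table, compute a lightest part for every record of the root.
>
> **endfor**
>
> Output the best feasible $x$ found in Step 2.

*Proof of Theorem 3.1:* There are $2^{H^{O(1)}}$ global strings, sequences of local strings on a path, and records. Lemma 3.1 therefore gives the running time.

Define the correct strings round by round, following Subsections 5.1 and 5.2. In each call of the DP with the correct strings, the optimal part is among the candidates. The output is thus no heavier, and it is a valid substitute. By Proposition 5.1, the optimal configuration has error zero after the last round.

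For the root record of this configuration, Step 2 finds a pair $(x,y)$ of weight at most $C$, with the same $\tilde f$ and with error zero. By (3.2), $f(x,y)=f^*$, so $x$ is optimal. □

## 6. Exact Algorithm and Approximation Scheme for XKSP

Suppose that each agent has a list of bundles of its items, including the empty bundle. Sort all bundles by profit, $0=v_1\le\dots\le v_n$, duplicating one of them until $n\ge2$ is a power of two. Regard the bundles as slots. By (2.1), choosing the best bundle for every agent is the problem LINE with

$$
g_t(\nu):=(v_{t+1}-v_t)\,g(\nu). \tag{6.1}
$$

These functions are convex and non-decreasing by A₂.

**Theorem 6.1.** *Under A₁ and A₂, XKSP can be solved exactly in time $\operatorname{qp}(K+P+a_1)$ times a polynomial in the input length. In particular, it is not strongly $\mathcal{NP}$-hard unless every problem in $\mathcal{NP}$ has a quasi-polynomial algorithm.*

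*Proof:* For each agent and each attainable profit, list a lightest bundle, found by the usual knapsack DP. Then $n\le2(K+P)$ and $g_t\le PKa_1$. Apply Theorem 3.1. □

**Theorem 6.2.** *Under A₁ and A₂, for every $\epsilon\in(0,1)$, a feasible solution of XKSP with at least $1-\epsilon$ times the optimal welfare can be found deterministically in time $\operatorname{qp}(N/\epsilon)$ times a polynomial in the input length.*

*Proof:* We first shorten the lists by the scaling of [8, Section 4]. For each agent $k$ and each item $i$ with $p_{ki}>0$, consider the items of $k$ with profit at most $p_{ki}$. Round their profits down to multiples of $\epsilon p_{ki}/n_k$, and list a lightest bundle for each rounded total. A bundle whose most profitable item is $i$ can then be replaced by a listed bundle that is no heavier and loses at most $\epsilon p_{ki}$ in profit.

This gives $n=O(N^3/\epsilon)$ slots, to which we assign their true profits. Since $\phi$ is non-decreasing and homogeneous, the optimum $z^\circ$ of the instance (6.1) is at least $1-\epsilon$ times that of XKSP. Let $x^\circ$ attain it. We may assume that $z^\circ>0$.

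Next we scale the functions $g_t$. Try all of the at most $nK$ positive candidates for $V:=\max_tg_t(\nu_t(x^\circ))$, and note that $V\le z^\circ$. Put $\omega:=\epsilon V/(nK)$ and

$$
\hat g_t(\nu):=\sum_{j=1}^{\nu}\left\lfloor\frac{\min\{g_t(j)-g_t(j-1),\,V\}}{\omega}\right\rfloor.
$$

The summands are non-negative and non-decreasing in $j$. Hence $\hat g_t$ is convex, non-decreasing and integral, with values at most $nK^2/\epsilon$. Theorem 3.1 solves this instance in $\operatorname{qp}(N/\epsilon)$ operations.

We have $\omega\hat g_t\le g_t$ everywhere. For the correct $V$, no increment up to $\nu_t(x^\circ)$ is truncated, so

$$
\omega\hat g_t(\nu_t(x^\circ))\ge g_t(\nu_t(x^\circ))-K\omega.
$$

The solution found therefore has welfare at least $z^\circ-nK\omega\ge(1-\epsilon)z^\circ$. Return the best solution over all candidates for $V$. It is feasible because the weights were never rounded. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

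## 7. Conclusion

For generalized Gini welfare, a knapsack can be shared among any number of agents in time quasi-polynomial in both the instance size and $1/\epsilon$. The condition that worse-off agents receive larger weights is what makes the functions $g_t$ convex. Without it, Theorem 2.1 excludes such a scheme unless $\mathcal{NP}$ has quasi-polynomial algorithms. Two questions remain open.

- Is there an FPTAS for (1.1) with $K$ in the input, or does a standard complexity hypothesis rule one out?
- Does Theorem 3.1 remain true when the choice of one slot per agent is replaced by a general matroid constraint?
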